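# How far finite-accuracy hypothesis tests can improve Ziv-Zakai-type bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assume a dominated classical model, an atomless prior, and a square-integrable real parameter of interest. I show that no lower bound on the Bayesian mean-square error deduced from $M$-ary testing errors known to within $\pm\epsilon$ can exceed Tsang's optimized binary Ziv-Zakai-type bound by more than a factor $M^{C/\epsilon}$, with $C$ universal. Examples show that the exponent has the right order, and that no finite factor suffices if Tsang's bound is also evaluated with limited accuracy.

## I. Introduction

Ziv-Zakai bounds convert the error probabilities of hypothesis tests into lower bounds on the error of estimation [1–3]. Tsang [4] extended them to any real function on a general parameter space by pairing parameter values through transport maps, which he calls flocks. His bound uses only binary tests and combines them in one particular way. How much could be gained from more hypotheses, or from a better way of combining the tests?

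Bell and coworkers [2] and Jeong, Dytso, and Cardone [3] studied particular $M$-ary bounds on Euclidean spaces and conditions for their tightness. In minimax theory, two-point bounds are known to be tight up to constants for affine functionals on convex classes, under regularity conditions [5, 6]. I know of no earlier converse that covers every way of combining the tests without assuming such structure. This paper proves one for the mean-square error in dominated classical models. With $M$ hypotheses and accuracy $\epsilon\le1/8$, the largest possible gain is $M^{\Theta(1/\epsilon)}$, whatever the dimension of the parameter space or the range of the function.

## II. Main result

Let $\Theta$ and $\mathcal Y$ be standard Borel spaces. The hidden parameter $X\in\Theta$ has prior $\pi$. Given $X=\theta$, the observation $Y\in\mathcal Y$ has law $P_\theta$, with a jointly measurable density $p_\theta(y)$ relative to a $\sigma$-finite measure $dy$. The parameter of interest is a Borel function $\beta:\Theta\to\mathbb R$ with $\mathbb E\beta(X)^2<\infty$. I call $(\pi,\beta,P)$ a *problem* if $\pi$ is also atomless, and write $\mathsf E(P)$ for its minimum mean-square error.

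Any prior becomes atomless if one appends to $\theta$ an independent uniform coordinate that affects neither $P_\theta$ nor $\beta$. This only enlarges the supply of flocks, and it is done tacitly in Sec. III.

Let $d$ denote total variation distance, and let $x_+=\max\{x,0\}$. The minimum error probability for testing $\theta_1,\dots,\theta_M$ with prior probabilities $q_i\ge0$ is
$$
\Pi(\theta_1,\dots,\theta_M;q)=1-\int dy\,\max_i q_ip_{\theta_i}.
$$
For two hypotheses, write $\Pi(\theta,\phi,q)=\int dy\min\{qp_\theta,(1-q)p_\phi\}$ and define the overlap
$$
\omega(\theta,\phi)\equiv2\Pi(\theta,\phi,1/2)=1-d(P_\theta,P_\phi).
$$

A flock at time $t>0$ consists of a Borel map $T_t:\Phi_t\to\Phi_t'$ between Borel subsets of $\Theta$ and a measure $\pi_t$ on $\Phi_t$. The image of $\pi_t$ must be the restriction of $\pi$ to $\Phi_t'$, and $\beta(T_t\theta)\ge\beta(\theta)+t$ must hold $\pi_t$-almost everywhere. Let $f$ and $f_t$ be the densities of $\pi$ and $\pi_t$ relative to a measure $\mu$ on $\Phi_t$. Tsang's bounds are
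$$
\mathsf Z_j=\frac12\int_0^\infty dt\;t\sup_{t'\ge t}g_j(t'),\qquad j=1,2, \tag{2.1}
$$
where
$$
g_1(t)=\int_{\Phi_t}d\mu\,(f+f_t)\,\Pi\Big(\theta,T_t\theta,\frac f{f+f_t}\Big),
\qquad
g_2(t)=\int_{\Phi_t}d\mu\,\min\{f,f_t\}\,\omega(\theta,T_t\theta).
$$
Their suprema over all flocks satisfy $\mathsf Z_2^*\le\mathsf Z_1^*\le\mathsf E(P)$ [4, Theorem 1]. If the values of $\Pi$ carry an uncertainty $\delta$, they must be replaced by $(\Pi-\delta)_+$. I denote the resulting supremum of $\mathsf Z_1$ by $\mathsf Z_1^*(\delta)$.

Another model $\tilde P$ on $\Theta$, with any observation space, is *$(M,\epsilon)$-close* to $P$ if $|\tilde\Pi-\Pi|\le\epsilon$ for all $\theta_1,\dots,\theta_M$ and all $q$. Define
$$
\mathsf B(M,\epsilon)\equiv\inf\{\mathsf E(\tilde P):\tilde P\text{ is $(M,\epsilon)$-close to }P\}. \tag{2.2}
$$
A lower bound deduced from $\pi$, $\beta$, and the values $\Pi\pm\epsilon$ must hold for every such $\tilde P$. Thus $\mathsf B(M,\epsilon)$ is the best bound that any argument can extract from these data.

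**Theorem 1.** *There is a universal constant $C$ such that, for every problem, every integer $M\ge2$, and every $0<\epsilon\le1$,*
$$
\mathsf B(M,\epsilon)\le M^{C/\epsilon}\,\mathsf Z_2^*. \tag{2.3}
$$

**Theorem 2.**

*(a) For every integer $M\ge2$ and every $0<\epsilon\le1/8$, there is a problem with*
$$
\mathsf B(M,\epsilon)\ge M^{1/(32\epsilon)}\,\mathsf Z_1^*>0 .
$$

*(b) For every $\delta>0$ and $A<\infty$, there is a problem with a finite-dimensional Gaussian location model and*
$$
\mathsf B(2,1/4)>A\,\mathsf Z_1^*(\delta).
$$

Theorem 2 is proved in Sec. III. To prove Theorem 1, I add to $Y$ a real side observation $W$ that estimates $\beta$ almost as well as $\mathsf Z_2^*$ allows, yet is almost useless in every $M$-ary test. The first lemma extracts from $\mathsf Z_2^*$ an error budget for each parameter value.

**Lemma 1.** *For every problem and every $\eta>0$, there is a Borel function $r:\Theta\to(0,\infty)$ with $\mathbb Er(X)\le4\mathsf Z_2^*+\eta$ and*
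$$
[\beta(\theta)-\beta(\phi)]^2\,\omega(\theta,\phi)\le r(\theta)+r(\phi)\quad\text{for all }\theta,\phi. \tag{2.4}
$$

*Proof.* Fix $R>0$ and set
$$
c(\theta,\phi)=\min\{[\beta(\phi)-\beta(\theta)]_+,2R\}^2\,\omega(\theta,\phi).
$$
Let $\gamma$ be a coupling of $\pi$ with itself. Since $L^1(dy)$ is separable, $\Theta$ splits into countably many Borel cells $B_i$, on each of which $\beta$ and $P_\theta$ vary by at most $\zeta$, the latter in total variation. Put
$$
\gamma_{ij}=\gamma(B_i\times B_j),\qquad
t_{ij}=\Big(\inf_{B_j}\beta-\sup_{B_i}\beta\Big)_+,\qquad
\omega_{ij}=\inf_{B_i\times B_j}\omega .
$$

As $\pi$ is atomless, there are disjoint sets $A_{ij}\subseteq B_i$ and disjoint sets $A_{ij}'\subseteq B_j$, both of prior mass $\gamma_{ij}$. Whenever $\gamma_{ij}>0$, choose a measure-preserving Borel map $A_{ij}\to A'_{ij}$. At time $t$, use the maps with $t_{ij}\ge t$, and take $\pi_t=\mu=\pi$. These flocks give
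$$
4\mathsf Z_2^*\ge\sum_{i,j}\gamma_{ij}t_{ij}^2\omega_{ij}\ge\int c\,d\gamma-8R(R+1)\zeta .
$$
Letting $\zeta\to0$ yields $\sup_\gamma\int c\,d\gamma\le4\mathsf Z_2^*$.

For a bounded Borel $c$, Kellerer's duality theorem [7] equates this supremum with the infimum of $\int(r_0+r_1)\,d\pi$ over integrable Borel functions satisfying $r_0(\theta)+r_1(\phi)\ge c(\theta,\phi)$ everywhere. Take a pair within $\eta/3$ of the infimum. Since $c\ge0$, moving a constant from one function to the other makes both nonnegative. Set
$$
r=r_0+r_1+4\beta^2\,1_{\{|\beta|>R\}}+\eta/3,
$$
with $R$ so large that the third term has mean at most $\eta/3$. The first two terms give Eq. (2.4) when $|\beta(\theta)-\beta(\phi)|\le2R$, and the third gives it otherwise. ∎

For a Markov kernel $K$ from $\mathcal Y$ to $\mathbb R$, let $P_\theta K$ denote the *joint* law of $Y\sim P_\theta$ and $W\sim K(\cdot|Y)$.

**Lemma 2.** *Let $\Theta$ be finite, and suppose that Eq. (2.4) holds with $r=e^{2\ell}$ for some $\ell:\Theta\to\mathbb Z$. For every integer $n\ge1$, there are kernels $K_\theta$ with the following properties.*

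*(i) The output of $K_\theta$ always satisfies $|W-\beta(\theta)|\le2e^{5n+\ell(\theta)}$.*

*(ii) For every $M\ge2$ and every $S\subseteq\Theta$ with $|S|\le M$, there is a kernel $K_S$ such that, with $C_1$ universal,*
$$
d(P_\theta K_\theta,P_\theta K_S)\le\frac{C_1\ln M}{n}+2\sqrt M\,e^{-n}\quad\text{for all }\theta\in S. \tag{2.5}
$$

*Proof.* The dependence on $y$ is mostly suppressed, and $\mathbb E_\theta$ denotes expectation over $Y\sim P_\theta$.

*Step 1: an auxiliary prior for each $\theta$.* Let $x_{\theta\phi}=\min\{1,p_\phi/p_\theta\}$, with value 1 where $p_\theta=0$. For a probability vector $\nu$ on $\Theta$ and $l\in\mathbb Z$, define
$$
F_\theta^\nu(l)=\sum_{\phi:\,\ell(\phi)\le l}\nu(\phi)\,x_{\theta\phi}.
$$
Put $n_k=2^kn$ and fix $k_0$ with $n_{k_0}>\max|\ell|$. Sums over $k$ will run from $0$ to $k_0$, and sums over $j$ through $\mathbb Z$.

Suppose that $\nu$ lies in $\mathcal N_\theta=\{\nu:\nu(\theta)\ge1/2\}$. Then $F_\theta^\nu$ is nondecreasing, vanishes below $\min\ell$, and exceeds $e^{-n}$ for $l\ge\ell(\theta)$. Hence
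$$
G_k(j)=\min\Big\{1,\Big[2+\frac1{n_k}\ln F_\theta^\nu(jn_k)\Big]_+\Big\}
$$
is a distribution function on $\mathbb Z$. Define its masses and the associated weights by
$$
u_k(j)=G_k(j)-G_k(j-1),\qquad w_k(j)=u_k(j)+u_k(j+1).
$$
These vanish outside a fixed finite set, and $u_{k_0}$ is supported on $\{0,1\}$. For a nonnegative function $F'$, set
$$
\Xi_\theta^\nu[F']=\sum_{k,j}2^{-k}w_k(j)\,\frac{F'(jn_k)}{\max\{F_\theta^\nu(jn_k),e^{-2n_k}\}}.
$$

The function $\Psi(\nu,\nu')=\mathbb E_\theta\Xi_\theta^\nu[F_\theta^{\nu'}]$ is continuous by bounded convergence, and it is linear in $\nu'$. Moreover, $\Psi(\nu,\nu)\le4$, because $\sum_{k,j}2^{-k}w_k(j)\le4$. Kakutani's fixed-point theorem gives a $\nu_\theta\in\mathcal N_\theta$ that maximizes $\Psi(\nu_\theta,\cdot)$ on $\mathcal N_\theta$. The average of any probability vector $\nu'$ with the point mass at $\theta$ lies in $\mathcal N_\theta$, so
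$$
\mathbb E_\theta\,\Xi_\theta[F_\theta^{\nu'}]\le8\quad\text{for all }\nu'. \tag{2.6}
$$
Here and below, an omitted superscript means $\nu=\nu_\theta$.

*Step 2: the kernel.* Give each pair $(k,j)$ with $k\le k_0$ the score
$$
a(k,j)=[12u_k(j)-1]_+ .
$$
Go through the pairs in lexicographic order. Assign to each a probability equal to the smaller of its score and the probability not yet assigned. The probabilities sum to 1, since some $u_{k_0}(j)\ge1/2$.

Draw $(k,j)$ with these probabilities and put $l=jn_k$. Then $G_k(j)>0$, so $F_\theta(l)>e^{-2n_k}$. Draw $W$ uniformly from the interval with half-width $e^{l+3n_k}$ and center
$$
b_\theta(l)=\frac1{F_\theta(l)}\sum_{\phi:\,\ell(\phi)\le l}\nu_\theta(\phi)\,x_{\theta\phi}\,\beta(\phi).
$$
Call this kernel $K_\theta^0$.

*Step 3: accuracy.* Define
$$
V_{\theta\theta'}=\sum_{\phi,\phi'}\nu_\theta(\phi)\,x_{\theta\phi}\,\nu_{\theta'}(\phi')\,x_{\theta'\phi'}\,
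\frac{[\beta(\phi)-\beta(\phi')]^2}{e^{2\ell(\phi)}+e^{2\ell(\phi')}}.
$$
Where $p_\theta\le p_{\theta'}$, one has $p_\theta x_{\theta\phi}x_{\theta'\phi'}\le\min\{p_\phi,p_{\phi'}\}$. Equation (2.4) therefore gives
$$
\mathbb E_\theta\big[V_{\theta\theta'}\,1_{\{p_\theta\le p_{\theta'}\}}\big]\le1. \tag{2.7}
$$
Jensen's inequality gives
$$
|b_\theta(l)-b_{\theta'}(l')|\le e^{\max\{l,l'\}}\sqrt{\frac{2V_{\theta\theta'}}{F_\theta(l)F_{\theta'}(l')}}. \tag{2.8}
$$

Let $l_k$ be the least integer with $F_\theta(l_k)\ge e^{-n_k}$. Then $\ell(\theta)\ge l_0\ge l_1\ge\cdots$. Since $u_k(j)>0$ requires $G_k(j)>0$ and $G_k(j-1)<1$,
$$
u_k(j)>0\quad\Longrightarrow\quad l_{k+1}\le jn_k<l_k+n_k. \tag{2.9}
$$
Suppose that $(k,j)$ has positive probability. For each $i<k$, all scores $a(i,\cdot)$ are below 1. Thus every $u_i(\cdot)<1/6$, and $u_i$ has at least seven support points. Equation (2.9) gives $l_{i+1}<l_i-5n_i$. Summing,
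$$
l_i\le\ell(\theta)+5n-5n_i\qquad(i\le k). \tag{2.10}
$$

Write $U=e^{\ell(\theta)}\sqrt{2V_{\theta\theta}}$. Equations (2.8)–(2.10) yield
$$
|b_\theta(l_i)-b_\theta(l_{i+1})|\le Ue^{5n-7n_i/2}\quad(i<k),
\qquad
|b_\theta(l_k)-b_\theta(jn_k)|\le Ue^{5n/2}.
$$
The same Jensen argument, keeping only the terms with $\phi'=\theta$ and using $\nu_\theta(\theta)\ge1/2$, gives $|\beta(\theta)-b_\theta(l_0)|\le Ue^n$. These distances add up to at most
$$
U(e^n+2e^{3n/2}+e^{5n/2})\le Ue^{4n}/2 .
$$
By Eqs. (2.9) and (2.10), the half-width of the interval is at most $e^{\ell(\theta)+4n}$. Hence
$$
|W-\beta(\theta)|\le e^{\ell(\theta)+4n}\big(1+\sqrt{V_{\theta\theta}}\big).
$$
Let $K_\theta$ equal $K_\theta^0$ where $V_{\theta\theta}\le e^{2n}$, and let it output $\beta(\theta)$ elsewhere. Property (i) follows. By Eq. (2.7), the modification has $P_\theta$-probability at most $e^{-2n}$.

*Step 4: two kernels at the same $y$.* Mark the quantities belonging to $\theta'$ with primes, and set
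$$
\Delta_k=\sum_j\Big\{w_k(j)\,[G_k'(j)-G_k(j)]_++w_k'(j)\,[G_k(j)-G_k'(j)]_+\Big\}.
$$
I claim that, with $C_2$ universal,
$$
\sum_j|a(k,j)-a'(k,j)|\le C_2\Delta_k. \tag{2.11}
$$
Let $s=\max_j|G_k(j)-G_k'(j)|$. By symmetry, assume that $G_k'(j_0)=g$ and $G_k(j_0)=g-s$ for some $j_0$. Comparison of a left Riemann sum with its integral gives
$$
\Delta_k\ge\sum_{j\ge j_0}[G_k(j+1)-G_k(j)]\,[g-G_k(j)]_+\ge\int_{g-s}^g(g-z)\,dz=\frac{s^2}2 .
$$
The left side of Eq. (2.11) is at most 24, so the claim holds if $s\ge1/48$.

If $s<1/48$, then $|u_k-u_k'|<1/24$. Any $j$ with $a(k,j)\ne a'(k,j)$ then has $u_k(j),u_k'(j)>1/24$, so $w_k$ and $w_k'$ exceed $1/24$ at both $j-1$ and $j$. Since
$$
|a(k,j)-a'(k,j)|\le12\sum_{i\in\{j-1,j\}}|G_k(i)-G_k'(i)|,
$$
the left side of Eq. (2.11) is at most $576\Delta_k$. This proves the claim.

Raising one score by $z$ raises the probability of its own pair by at most $z$, and lowers those of later pairs by at most $z$ in total. The two laws of $(k,j)$ are therefore within total variation $C_2\sum_k\Delta_k$. If both kernels draw the same pair, Eq. (2.8) puts their uniform laws within total variation $e^{-n}\sqrt{V_{\theta\theta'}}$. Thus
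$$
d\big(K_\theta^0(\cdot|y),K_{\theta'}^0(\cdot|y)\big)\le C_2\sum_k\Delta_k+e^{-n}\sqrt{V_{\theta\theta'}}. \tag{2.12}
$$

Whenever $G_k'(j)>G_k(j)$, the definition of $G_k$ implies
$$
e^{n_k[G_k'(j)-G_k(j)]}\le\frac{F_{\theta'}(jn_k)}{\max\{F_\theta(jn_k),e^{-2n_k}\}}.
$$
Apply $z\le\ln M+e^z/M$ to the exponent, multiply by $2^{-k}w_k(j)$, and sum. Adding the corresponding inequality with $\theta$ and $\theta'$ exchanged gives
$$
n\sum_k\Delta_k\le8\ln M+\frac{\Xi_\theta[F_{\theta'}]+\Xi_{\theta'}[F_\theta]}M. \tag{2.13}
$$

*Step 5: a common kernel for $S$.* Let $\theta^*(y)$ maximize $p_\theta(y)$ over $S$, with ties broken in a fixed order. Set $K_S(\cdot|y)=K^0_{\theta^*(y)}(\cdot|y)$.

Fix $\theta,\theta'\in S$. On the event $\{\theta^*=\theta',\ p_\theta>0\}$, one has $x_{\theta'\phi}\le x_{\theta\phi}$ and $p_\theta x_{\theta\phi}\le p_{\theta'}x_{\theta'\phi}$. Consequently,
$$
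F_{\theta'}\le F_\theta^{\nu_{\theta'}},\qquad p_\theta F_\theta\le p_{\theta'}F_{\theta'}^{\nu_\theta}.
$$
By Eq. (2.6), applied at $\theta$ and at $\theta'$, the $P_\theta$-integral of $\Xi_\theta[F_{\theta'}]+\Xi_{\theta'}[F_\theta]$ over this event is at most 16. By Eq. (2.7), that of $V_{\theta\theta'}$ is at most 1.

Sum over the at most $M$ values of $\theta'$. Equations (2.12) and (2.13), together with the Cauchy-Schwarz inequality, give
$$
d(P_\theta K_\theta,P_\theta K_S)\le\frac{C_2(8\ln M+16)}n+\sqrt M\,e^{-n}+e^{-2n},
$$
which implies (ii). ∎

*Proof of Theorem 1.* Take $r$ from Lemma 1 and set $\ell=\lceil\frac12\ln r\rceil$, so that $r\le e^{2\ell}\le e^2r$. Choose $n=\lceil C_3\epsilon^{-1}\ln M\rceil$, with a universal $C_3$ large enough to make the right side of Eq. (2.5) at most $\epsilon/3$.

Partition $\Theta$ into countably many Borel cells such that, on each, $\ell$ is constant, $\beta$ varies by at most $e^\ell$, and $P_\theta$ varies by at most $\epsilon/3$. Pick one representative from each cell.

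Lemma 2 extends to the countable set of representatives by compactness. Apply it to the first $N$ of them to obtain kernels $K_\theta^N$ and $K_S^N$. Clip the output of $K_S^N$ to the smallest interval containing the intervals in (i) for $\theta\in S$. This does not increase the distances in (ii).

Let $\lambda$ be a probability measure equivalent to $dy$. Each of the countably many sequences $\lambda K^N$ is tight, so along a diagonal subsequence each converges weakly to some $\lambda K$. The first marginal is fixed, so approximating $dP_\theta/d\lambda$ in $L^1(\lambda)$ by bounded continuous functions shows that $P_\theta K^N\to P_\theta K$ weakly. Property (i) survives the limit, and so does (ii), by lower semicontinuity of total variation.

Now give every $\theta\in\Theta$ the kernel of its representative, and set $\tilde P_\theta=P_\theta K_\theta$. By the triangle inequality, every set $S$ of at most $M$ parameter values has a kernel $K_S$ with
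$$
d(\tilde P_\theta,P_\theta K_S)\le\epsilon\qquad(\theta\in S). \tag{2.14}
$$
Since $K_S$ is the same for all $\theta\in S$, the laws $P_\theta K_S$ have the same testing errors as the laws $P_\theta$. Hence $\tilde P$ is $(M,\epsilon)$-close to $P$.

In the model $\tilde P$, the estimator $W$ satisfies $|W-\beta(\theta)|\le3e^{5n+\ell(\theta)}$. Therefore
$$
\mathsf B(M,\epsilon)\le9e^{10n+2}(4\mathsf Z_2^*+\eta).
$$
Letting $\eta\to0$ gives Eq. (2.3). ∎

*Remark 1.* Equation (2.14) says that all $M$-point subexperiments of $P$ and $\tilde P$ are within Le Cam distance $\epsilon$. The factor in Theorem 1 therefore also limits bounds that use the $\epsilon$-accurate Bayes risks of arbitrary $M$-point decision problems with losses in $[0,1]$.

*Remark 2.* Theorem 1 limits what can be deduced from the tests. It does not say that $\mathsf Z_2^*$ is close to $\mathsf E(P)$. The constant $C$ obtained here is large and has not been optimized.

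*Remark 3.* Dualizing a two-point bound is the strategy of Ref. [6]. Equation (2.6) is modeled on the optimality condition for log-optimal portfolios [8]. Choosing a stable logarithmic scale and then adding noise at that scale is an idea from differential privacy [9].

## III. Examples

**Example 1 (proof of Theorem 2(a)).** Put $m=\max\{2,M-1\}$, $n=\lfloor1/(8\epsilon)\rfloor$, and $N=m^n$. Let $\theta$ range over the $m$-adic subintervals of $[0,1)$ of generations $0,\dots,n$. Let $Y$ be uniform on $\theta$, and let $\beta(\theta)$ be the length of $\theta$. The prior gives mass $1/2$ to $[0,1)$ and spreads the rest equally over the $N$ shortest intervals. Write $D=1-1/N$.

For any flock,
$$
g_1(t)=\int_{\Phi_t}d\mu\int dy\,\min\{fp_\theta,f_tp_{T_t\theta}\}.
$$
Up to null sets, a contribution requires that $\theta$ be a shortest interval, that $T_t\theta=[0,1)$, and that $t\le D$. The inner integral is then at most $f_t/N$, so $g_1(t)\le1/(2N)$. A measure-preserving map between the two halves of the prior attains this value. Thus
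$$
\mathsf Z_1^*=\frac{D^2}{8N}. \tag{3.1}
$$

Now let $\tilde P$ be $(M,\epsilon)$-close to $P$, and fix the value of the appended uniform coordinate. Let $\tilde p$ be the density associated with an interval and $\tilde p_1,\dots,\tilde p_m$ those associated with its children, relative to a common dominating measure. Put $g=\max_i\tilde p_i/m$. I claim that
$$
\int\min\{\tilde p,g\}\ge1-4\epsilon. \tag{3.2}
$$

If $M\ge3$, test the parent and its children with weights $(0,\frac1m,\dots,\frac1m)$ and then with weights $(\frac12,\frac1{2m},\dots,\frac1{2m})$. The errors under $P$ are $0$ and $1/2$. Hence $\int g\ge1-\epsilon$ and $\int\max\{\tilde p,g\}\le1+2\epsilon$, which imply Eq. (3.2).

If $M=2$, testing the parent against one child with $q=2/3$ has error $1/3$ under $P$. This gives $\int\min\{\tilde p,\tilde p_i/2\}\ge\frac12-\frac32\epsilon$. Testing the two children gives $\frac12\int\min\{\tilde p_1,\tilde p_2\}\le\epsilon$. Equation (3.2) then follows from
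$$
\min\{\tilde p,g\}\ge\min\{\tilde p,\tilde p_1/2\}+\min\{\tilde p,\tilde p_2/2\}-\tfrac12\min\{\tilde p_1,\tilde p_2\}.
$$

Since $g\le\sum_i\tilde p_i/m$, each parent's law is within total variation $4\epsilon$ of the average of its children's laws. This error accumulates once per generation, as it does for approximately convex functions [10]. After averaging over the appended coordinate, the laws of the observation given $\beta=1$ and given $\beta=1/N$ are within $4n\epsilon\le1/2$.

These two laws overlap by at least $1/2$. Any estimate has squared distance at least $D^2/4$ on average from the two values of $\beta$. Hence $\mathsf E(\tilde P)\ge D^2/8$, and
$$
\mathsf B(M,\epsilon)\ge m^n\,\mathsf Z_1^*\ge M^{1/(32\epsilon)}\,\mathsf Z_1^*,
$$
because $m\ge\sqrt M$ and $n\ge1/(16\epsilon)$. In particular, exact binary error probabilities permit an unbounded improvement over Tsang's bound. ∎

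**Example 2 (proof of Theorem 2(b)).** The construction combines a tree version of Kalton's interlacing graphs [11] with a mod-2 covering, as used in Ref. [12]. The hidden random word and the Ramsey coloring come from lower bounds for private learning in Refs. [13] and [14], respectively.

*The graph.* Choose $n\ge2$ with $e^{-n/128}\le\delta$. Let $N$ be a large integer depending only on $n$, to be fixed below. For binary words, write $s\preceq s'$ if $s$ is a prefix of $s'$, possibly equal to it.

The vertices of a graph $\Gamma$ are the chains $v=(v_1\preceq\dots\preceq v_n)$ of words of length at most $N$. Distinct chains $v,v'$ are adjacent if
$$
v_i\preceq v'_{i+1}\quad\text{and}\quad v'_i\preceq v_{i+1}\qquad\text{for all }i<n.
$$
Repeatedly replacing $v$ by $(\varnothing,v_1,\dots,v_{n-1})$ connects it to the chain $o$ of empty words. If $v$ and $v'$ are at graph distance less than $n$, then $v_1'\preceq v_n$, so one of $v_1,v_1'$ is a prefix of the other.

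*The model.* Let $\Theta_v$ consist of the edge sets whose odd-degree vertices are exactly $o$ and $v$. For $v=o$, require all degrees to be even. These families are disjoint and nonempty. Identify edge sets with their indicator vectors, and take
$$
\Theta=\bigcup_v\Theta_v,\qquad Y\sim N(\theta,16I).
$$

If $v$ and $v'$ are adjacent, flipping the coordinate of their edge is a bijection $\Theta_v\to\Theta_{v'}$. It moves each $P_\theta$ by at most $1/(4\sqrt{2\pi})<0.1$ in total variation.

If $v$ and $v'$ are at distance at least $n$, the symmetric difference of any $\theta\in\Theta_v$ and $\phi\in\Theta_{v'}$ contains a path between them. Then $\|\theta-\phi\|^2\ge n$, and the Bhattacharyya bound gives
$$
\Pi(\theta,\phi,q)\le e^{-n/128}\le\delta. \tag{3.3}
$$

For $0<\rho\le1/4$, encode a word $s$ by $\xi(s)=\sum_is_i\rho^i$. On $\Theta_v$, set
$$
\beta=\xi(v_1),\qquad h=\rho^{|v_1|+1}.
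$$
Spread prior mass $\kappa h^{-2}$ uniformly over each $\Theta_v$, where $\kappa$ is the normalizing constant.

*The flock bound.* By Eq. (3.3), a pair contributing to $\mathsf Z_1^*(\delta)$ has first words of which one is a prefix of the other. Hence
$$
|\beta(\theta)-\beta(\phi)|\le2\max\{h(\theta),h(\phi)\}.
$$
The integrand of $g_1$ is at most $\min\{f,f_t\}$, so the modified $g_1(t)$ is at most $2\Pr[2h(X)\ge t]$. With $|\Gamma|$ the number of vertices,
$$
\mathsf Z_1^*(\delta)\le2\,\mathbb Eh(X)^2=2\kappa|\Gamma|. \tag{3.4}
$$

*The better bound.* Take any model that is $(2,1/4)$-close to $P$, and any estimator. Round the estimate to the nearest $\xi(\hat z)$ with $\hat z\in\{0,1\}^N$. Let $\Lambda_v$ be the law of $\hat z$ given $X\in\Theta_v$. Closeness increases pairwise total variation distances by at most $1/2$, so averaging over the bijections above gives
$$
d(\Lambda_v,\Lambda_{v'})\le0.6\quad\text{for adjacent }v,v'. \tag{3.5}
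$$
I claim that
$$
\Lambda_v(v_1\not\preceq\hat z)\ge0.1\quad\text{for some }v. \tag{3.6}
$$

Suppose otherwise. For a set of lengths $a=\{a_1<\dots<a_n\}$, draw $z$ uniformly from $\{0,1\}^N$. Let $v$ be the chain of its prefixes of these lengths, and draw $\hat z\sim\Lambda_v$. Let $L$ be the length of the longest common prefix of $z$ and $\hat z$, and let $\lambda_a$ be its law. Then
$$
\lambda_a(L<a_1)<0.1,\qquad\lambda_a(L\ge a_n+4)\le1/16. \tag{3.7}
$$
The second inequality holds because $\hat z$ is independent of the digits of $z$ beyond position $a_n$.

Color each set $c=\{c_0<\dots<c_n\}$ of multiples of 4 in $[1,N]$ by the vector
$$
\Big(\big\lfloor20n\,\lambda_{c\setminus\{c_i\}}(L<c_i)\big\rfloor\Big)_{i=0}^n .
$$
There are at most $(20n+1)^{n+1}$ colors. By Ramsey's theorem, $N$ can be fixed in terms of $n$ so that, for any such coloring, some set of $4n$ of these numbers has all its $(n+1)$-subsets of one color. Label its elements
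$$
b_1<a_1<b_1'<a_1'<b_2<\dots<b_n<a_n<b_n'<a_n',
$$
and put $J=\bigcup_i[b_i,b_i')$.

No element of $a'$ lies between $b_i$ and $b_i'$. The sets $a'\cup\{b_i\}$ and $a'\cup\{b_i'\}$ have the same color, so $\lambda_{a'}([b_i,b_i'))<1/(20n)$. In the same way, $\lambda_a([b_i',b_{i+1}))<1/(20n)$. Together with Eq. (3.7), these give
$$
\lambda_{a'}(J)\le0.05,\qquad\lambda_a(J)\ge1-0.1-0.05-\tfrac1{16}>0.78 .
$$
But for every $z$, the chains with lengths $a$ and $a'$ are adjacent. Equation (3.5) therefore gives $d(\lambda_a,\lambda_{a'})\le0.6$. This contradiction proves Eq. (3.6).

If $v_1\not\preceq\hat z$, then $|\xi(\hat z)-\xi(v_1)|\ge\rho^{|v_1|}/2$. Padding $v_1$ with zeros shows that $\xi(v_1)$ is itself a rounding point. The original estimate thus misses $\beta$ by at least $\rho^{|v_1|}/4=h/(4\rho)$. The set $\Theta_v$ from Eq. (3.6) alone then gives
$$
\mathsf B(2,1/4)\ge\frac{\kappa}{160\rho^2}.
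$$
The graph does not depend on $\rho$. Comparison with Eq. (3.4) proves Theorem 2(b) once $\rho$ is small enough. ∎

## IV. Geometric picture

The following picture may help in reading the proofs. In Tsang's game [4], players move from one level of $\beta$ to a higher one and are rewarded when the two positions are hard to tell apart. Lemma 1 describes the opposing side. Each $\theta$ receives a target interval of radius about $\sqrt{r(\theta)}$ around $\beta(\theta)$. Two targets must meet after both are enlarged by the factor $\omega(\theta,\phi)^{-1/2}$, and the best flock bound controls their mean squared radius.

The side observation has to land near the target without revealing which of $M$ candidates produced it. Simply adding noise of the size of the target would fail, because that size can itself identify $\theta$. The kernel of Lemma 2 instead looks for smaller targets belonging to other parameter values that explain the same observation. It accepts progressively weaker explanations and stops when the targets cease to shrink quickly. Rapid shrinking before the stop keeps the total displacement small, and slow shrinking at the stop makes the selected scale stable.

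This search has no fixed depth, so it relies on Eq. (2.4) at arbitrarily small overlaps. Example 2 shows that some such reliance is necessary: Theorem 1 fails if the flock bound discards the error probabilities below any fixed threshold.

The construction uses pointwise likelihood ratios. Whether Theorem 1 holds for quantum states remains open.
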